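# The Similarity Phase Transitions of Random Graph Colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**  We study how similar the proper $q$-colourings of the random graph $G(n,d/n)$ are to each other, in the limit $n\to\infty$ followed by $q\to\infty$. Similarity is measured up to renaming the colours, and two colourings are connected if one can be turned into the other by recolouring one vertex at a time. We prove that for every constant $d$, all $q$-colourings become connected once $(1/e+o(1))q/\ln q$ spare colours are allowed. The constant $1/e$ is best possible: there, the least similarity reachable from an optimal colouring jumps from $1-1/e$ to $0$. Without spare colours, connected colourings of vanishing similarity exist exactly up to $d=2q\ln q-(2+o(1))q/\ln q$, about twice the density at which typical colourings shatter. Beyond this point we find the limiting diameter of the widest cluster. We also show that a gap opens in the set of all similarity degrees at $d=2q\ln q-(1.295\ldots+o(1))q/\ln q$.

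---

The number of solutions of a random constraint satisfaction problem says little about how a search can move among them. For this reason Xu and Li [1] introduced the *similarity degree* of two solutions, the fraction of variables on which they agree. For random $k$-SAT with $k\ge5$, they proved that the similarity degree maximizing the expected number of pairs of solutions jumps at a critical density. They later extended this to larger domains [2]. An expectation may be dominated by rare instances, however, and it does not show whether one solution can be reached from another. Two questions therefore remain. Which similarity degrees occur in a typical instance? When are solutions joined by local moves forced to be similar?

For $k$-SAT with large $k$, Daudé, Mézard, Mora and Zecchina [3] found a gap among the distances between solutions. Wang, Yin, Yu and Zhang [4] recently connected typical solutions up to the asymptotic reconstruction threshold. For graph colouring, $G(n,d/n)$ is $q$-colourable up to $d=2q\ln q-O(\ln q)$ [5]. Anastos, Frieze and Pegden [6] showed that almost all colourings lie in one cluster when $q\ge(3/2+\varepsilon)d/\ln d$ and $d$ is large. Above $d=(1+\varepsilon)q\ln q$, typical colourings are shattered (Achlioptas and Coja-Oghlan [7]) and frozen (Molloy [8]).

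These descriptions of typical colourings leave room for rare ones that behave differently. Rare unfrozen solutions of other models were studied by the cavity method in [9]. In the binary perceptron, rare wide clusters exist and are found by algorithms [10], and the loss of connected solutions has been proposed as a marker of the algorithmic transition [11]. No polynomial-time colouring algorithm is known beyond $d=(1+\varepsilon)q\ln q$. There, even a single colour class is beyond the reach of local and low-degree algorithms [12, 13]. One might therefore expect wide clusters to disappear at that density.

In this paper we answer both questions for colouring with many colours, and this expectation turns out to be false. We define the *least similarity degree* (Definition 3) and prove that it jumps when the number of spare colours reaches $q/(e\ln q)$ (Theorem 1). The obvious bound, obtained by passing through a fresh palette, is $q$ spare colours. We then show that a cluster of full width survives almost to the colourability threshold, and we determine how it shrinks (Theorem 2). Finally we determine the set of all similarity degrees (Theorem 3).

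The upper bounds on distances start from the expected number of pairs, as in [1], but also keep track of the sizes of the colour classes. The constructions rest on a colouring result that holds in *every* vertex subset at once (Lemma 5), and on a recursion like that of the Tower of Hanoi (Lemma 7). Lemma 5 builds on Bollobás's use of many nearly edge-disjoint independent sets in dense graphs [14], and on Frieze's combination of the second moment with concentration [15]. A different induction on colour classes, which uses one colour more than the Grundy number, is due to Bonamy and Bousquet [16].

## 1 Definitions and lemmas

Throughout, $G=G(n,d/n)$ has vertex set $V$.

**Definition 1** *Colourings and clusters*

a) A $k$-colouring is a map $\sigma:V\to\{1,\dots,k\}$ that gives adjacent vertices different colours. Its classes may be empty, so it is also a $k'$-colouring for $k'\ge k$. An *optimal* colouring is a $\chi$-colouring, where $\chi$ is the chromatic number of $G$.

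b) Two $k$-colourings lie in the same *$k$-cluster* if they are joined by a sequence of $k$-colourings in which consecutive terms differ at one vertex.

If some colour is unused, the colours can be renamed arbitrarily within the cluster: move a class to the unused colour vertex by vertex, and repeat. Similarity should therefore ignore the names of the colours.

**Definition 2** *Similarity degree*

$$s(\sigma,\tau)=\max_{\pi}\frac{|\{v:\sigma(v)=\pi(\tau(v))\}|}{n},$$

where $\pi$ ranges over the permutations of the colours. Recolouring one vertex changes $s$ by at most $1/n$.

**Definition 3** *Least similarity degree*

$s_{\min}(\sigma,k)$ is the minimum of $s(\sigma,\tau)$ over all $\tau$ in the $k$-cluster of $\sigma$.

Write $\ell=\ln q$. Unless stated otherwise, $\gamma>0$ and $\beta\ge0$ are fixed, and

$$d=2q\Big(\ell-\frac{\gamma+o(1)}{\ell}\Big),\qquad q'=q+\Big\lfloor\frac{\beta q}{\ell}\Big\rfloor. \tag{1}$$

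**Note 1**  We always take $q$ large, and $n$ large in terms of $q$. "With high probability" (w.h.p.) refers to $n\to\infty$ with $q$ and $d$ fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $q\to\infty$, uniformly over colourings and vertex sets. The constants in $O_q(\cdot)$ may depend on $q$. For a nonnegative array $x$ we put $H(x)=-\sum x_i\ln x_i$, and $h(\theta)=H(\theta,1-\theta)$. The norm $\|\cdot\|$ is that of $L^2(0,1)$.

**Definition 4** *Excess and profile*

The *excess* of a set of $an$ vertices is $\varphi(a)=da/2+\ln a$. Let $\alpha$ be the inverse of the increasing function $\varphi$.

Suppose that $\sigma$ has classes of sizes $a_in$. Its *profile* $U_\sigma$ is the nondecreasing step function on $(0,1)$ that takes the value $\varphi(a_i)$ on an interval of length $a_i$, for each nonempty class. We put

$$F(\sigma)=H(a)-\frac d2\sum_i a_i^2=-\int_0^1U_\sigma .$$

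We shall find independent sets of excess about $1+\ln t$ in every set of $tn$ vertices. The average of this quantity over $w'<t<w$ is

$$\kappa(w',w)=\frac{w\ln w-w'\ln w'}{w-w'},\qquad 0\le w'<w\le1 .$$

It increases with $w'$ and lies between $\ln w$ and $1$.

**Property 1** *Uniformly for $|t|\le10\ln\ell$, we have $(\ln\alpha)'(t)=(1+o(1))/\ell$ and*

$$\frac1{\alpha(t)}=q\big(c(t)+o(\ell^{-2})\big),\qquad\text{where}\quad c(t)=1-\frac t{\ell+1}+\frac{t^2-\gamma}{\ell^2}. \tag{2}$$

**Proof.** Write $\alpha(t)=(1+z)/q$. Then $\frac d{2q}z+\ln(1+z)=t+(\gamma+o(1))/\ell$, which gives $z=t/(\ell+1)+\gamma/\ell^2+o(\ell^{-2})$. Expanding $1/(1+z)$ proves (2). Also $(\ln\alpha)'=1/(1+d\alpha/2)$. ∎

Changing $t$ by $O(\ell^{-2})$ affects only the error term in (2). The formula converts a profile into a number of colours, because

$$\int_0^1c(U)=1+\frac{\|U\|^2-\gamma}{\ell^2}\qquad\text{whenever}\quad\int_0^1U=0. \tag{3}$$

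Two profiles will be extremal, $P_w$ for pairs and $C_w$ for clusters. For $0<w<1$, both equal $\kappa(w,1)$ on $[w,1)$. On $(0,w)$ they are given by $P_w(t)=\ln w$ and $C_w(t)=1+\ln t$. Put

$$R(w)=\frac{w\ln^2w}{1-w},\qquad R(0)=R(1)=0 .$$

**Property 2** *Both profiles have integral $0$, and $\|P_w\|^2=R(w)$, $\|C_w\|^2=w+R(w)$. The function $w+R(w)$ increases strictly from $0$ to $1$. The function $R$ increases strictly to its maximum $\gamma_0=0.6476\ldots$ and then decreases strictly.*

**Proof.** The first assertions follow from $\int_0^w(1+\ln t)\,dt=w\ln w$ and $\int_0^w(1+\ln t)^2dt=w+w\ln^2w$. Next,

$$1+R'(w)=\Big(\frac{-\ln w}{1-w}-1\Big)^2,$$

and $-\ln w/(1-w)$ decreases strictly from $\infty$ to $1$. The maximum of $R$ is therefore at the root $w=0.2031\ldots$ of $-\ln w=2(1-w)$, where $R=4w(1-w)$. ∎

Our first lemma controls the correlation between two colourings. It is used in both the first and the second moment calculations. The index $0$ stands for uncoloured vertices.

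**Lemma 1** *Let $\rho=(\rho_{ij})_{i,j\ge0}$ be a finite nonnegative matrix of total mass $w\le1$, with row sums $a_i$ and column sums $b_j$. Suppose that $a_i,b_j\le A$ for $i,j\ge1$, where $1/(2q)\le A\le2/q$. Put*

$$J(\rho)=H(\rho)-H(a)-H(b)+\frac d2\sum_{i,j\ge1}\rho_{ij}^2 .$$

*Let $\theta_0=q^{-1/10}$. Call a cell with $i,j\ge1$ heavy if $\rho_{ij}\ge\theta_0A$, and let $B$ be the total mass of the heavy cells. Then*

$$J(\rho)\le(w-B)\ln(w-B)+\sum_{\rm heavy}\rho_{ij}T_{ij}+2\ell\theta_0, \tag{4}$$

*where the numbers $T_{ij}$ satisfy:*

*a) $T_{ij}\le\varphi(A)+4q^{-1/12}$;*

*b) $T_{ij}\le\varphi(A)-\sqrt\ell/4$ if $\rho_{ij}\le(1-\ell^{-1/2})A$;*

*c) $T_{ij}\le\varphi(a_i)+o(1)$ if $\rho_{ij}>(1-\ell^{-1/2})A$.*

**Proof.** Put $\Lambda=dA/2$, so that $\ell/3\le\Lambda\le2\ell$. Let $\rho'$ be $\rho$ with its heavy cells set to zero, and let $a',b'$ be its row and column sums. Subadditivity of entropy gives

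$$H(\rho')\le H(a')+H(b')+(w-B)\ln(w-B).$$

Subtracting $y$ from an entry $x\le A$ of an array changes $H$ by $y\ln y+xh(y/x)$. This is at most $y\ln y+Ah(y/A)$. We remove the heavy cells one at a time from $a$ and from $b$, and obtain

$$H(\rho)-H(a)-H(b)\le(w-B)\ln(w-B)+\sum_{\rm heavy}\big(\rho_{ij}\ln\rho_{ij}+2Ah(\rho_{ij}/A)\big).$$

The other cells contribute at most $\Lambda\theta_0$ to the quadratic term of $J$. So (4) holds with

$$T_{ij}=\varphi(\rho_{ij})+2h(\theta)/\theta,\qquad\theta=\rho_{ij}/A .$$

Since $\rho_{ij}\le a_i$, this proves c).

For a) and b), write $T_{ij}=\varphi(A)-g(\theta)$, where

$$g(\theta)=\Lambda(1-\theta)+\ln\theta+\frac{2(1-\theta)\ln(1-\theta)}{\theta}.$$

**Case 1**  If $\theta_0\le\theta\le1/2$, then $g\ge\ell/6-\ell/10-2\ge\sqrt\ell/4$.

**Case 2**  If $\theta=1-z\ge1/2$, then $g\ge z(\Lambda-2+4\ln z)$. The minimum of this expression over $z>0$ is $-4e^{-(\Lambda+2)/4}\ge-4q^{-1/12}$. For $z\ge\ell^{-1/2}$ it is at least $\sqrt\ell/4$. ∎

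The *overlap matrix* of $\sigma$ and $\tau$ is $\rho_{ij}=|\sigma^{-1}(i)\cap\tau^{-1}(j)|/n$. Put $\bar F(k)=\ln k-d/(2k)$. By (1),

$$\bar F(q)=\frac{\gamma+o(1)}\ell,\qquad\bar F(q')=\beta+o(1).$$

**Lemma 2** *Let $A=\alpha(2)=(1+o(1))/q$. W.h.p. the following hold.*

*a) Every independent set has at most $An$ vertices.*

*b) Every $k$-colouring $\sigma$ with $k\le2q$ satisfies $-q^{-2}\le F(\sigma)\le\bar F(k)$.*

*c) Any two such colourings, with overlap matrix $\rho$, satisfy $F(\sigma)+F(\tau)+J(\rho)\ge-q^{-2}$.*

*d) If $\sigma$ is a $k$-colouring with $k\le q$, then $k=q(1-O(\ell^{-2}))$ and $\|U_\sigma\|^2\le\ell\bar F(k)+o(1)$. In particular $\|U_\sigma\|^2\le\gamma+o(1)$.*

**Proof.** The expected number of independent sets of size $an$ is at most $\exp(na(1-\varphi(a))+O_q(1))$. This gives a).

The expected number of colourings with given class sizes is at most $\exp(nF+O_q(1))$. The expected number of pairs with a given overlap matrix is at most $\exp(n(F(\sigma)+F(\tau)+J(\rho))+O_q(1))$. There are only polynomially many choices of sizes and matrices. Markov's inequality therefore gives c) and the lower bound in b).

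Put $y_i=ka_i$, $L=d/(2k)$ and $S=\frac1k\sum(y_i-1)^2$. Since $H(a)\le\ln k$, we have

$$F(\sigma)\le\bar F(k)-LS,$$

which completes b).

If $k\le q$, then $-q^{-2}\le\bar F(k)\le\bar F(q)-\frac d{2q}(\frac qk-1)$. Hence $k=q(1-O(\ell^{-2}))$, $L=(1+o(1))\ell$ and $\bar F(k)=O(1/\ell)$. Now

$$\varphi(a_i)=L(y_i-1)+\ln y_i-\bar F(k).$$

By a) we have $y_i\le1+o(1)$, and $y\ln^2y\le(y-1)^2$ for all $y>0$. The triangle inequality with weights $a_i=y_i/k$ gives $\|U_\sigma\|\le(1+o(1))L\sqrt S+o(1)$. Since $LS\le\bar F(k)+q^{-2}$, d) follows. ∎

The next lemma says that another colouring can lie at distance $w$ from $\sigma$ only if the smallest classes of $\sigma$ are small enough.

**Lemma 3** *W.h.p., for every $q$-colouring $\sigma$ and every $q'$-colouring $\tau$, the number $w=1-s(\sigma,\tau)$ satisfies*

$$\int_0^wU_\sigma\le w\ln w+\beta+o(1). \tag{5}$$

**Proof.** Apply Lemma 1 to the overlap matrix, with $A=\alpha(2)$. Let $B_1$ and $B_2$ be the masses of the heavy cells in cases b) and c) of that lemma. By Lemma 2, $J(\rho)\ge-O(1)$. So (4) forces $B_1=O(\ell^{-1/2})$.

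No two cells of case c) share a row or a column. Along any permutation, the cells that are not heavy have total mass at most $2qA\theta_0=o(1)$. Hence $s(\sigma,\tau)=B_2+o(1)$.

The sum of $\rho_{ij}\varphi(a_i)$ over the cells of case c) is the integral of $U_\sigma$ over some set of measure $B_2$. It is therefore at most $\int_{1-B_2}^1U_\sigma$. The cells of case b) contribute negatively to (4). Lemma 2c) now gives

$$0\le F(\sigma)+F(\tau)+w\ln w+\int_{1-B_2}^1U_\sigma+o(1).$$

Substitute $F(\sigma)=-\int_0^1U_\sigma$ and $F(\tau)\le\beta+o(1)$. Since $\|U_\sigma\|=O(1)$, the limit $1-B_2$ may be replaced by $w$. ∎

We now turn to the constructions. They need colourings of vertex sets that depend on $G$, so we need failure probabilities small enough for a union bound over all sets. The following inequality is a form of the entropy method [17]. For weights $x=(x_e)$ on pairs of vertices and a graph $\Gamma$, write $\langle x,\Gamma\rangle=\sum_{e\in\Gamma}x_e$.

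**Lemma 4** *Consider a random graph with independent edges of probability $\pi$, and let $\mathcal A,\mathcal B$ be nonempty events. Let $\lambda,t,M>0$. Suppose that each $\Gamma\in\mathcal A$ has nonnegative weights $x=x(\Gamma)$ such that*

$$\langle x,\Gamma\rangle=0,\qquad\langle x,\Gamma'\rangle\ge t\ \text{ for all }\Gamma'\in\mathcal B,\qquad\pi\sum_ex_e^2\exp(\lambda x_e)\le M.$$

*Then $P(\mathcal A)P(\mathcal B)\le\exp(-\lambda t+2\lambda^2M)$.*

**Proof.** Let $f(\Gamma')=\min_{\Gamma\in\mathcal A}\langle x(\Gamma),\Gamma'\rangle$. Then $f=0$ on $\mathcal A$ and $f\ge t$ on $\mathcal B$. Adding a missing edge $e$ to $\Gamma'$ increases $f$ by some $\Delta_e\in[0,x_e]$, where $x$ is a minimizer at $\Gamma'$.

Write $\operatorname{Ent}Y=E(Y\ln Y)-EY\ln EY$. On a product space, this is at most the expected sum of the entropies in the single coordinates [17, Chapter 4]. In each coordinate, Jensen's inequality gives $\operatorname{Ent}Y\le\operatorname{Cov}(Y,\ln Y)$. Hence for $|z|\le\lambda$,

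$$\operatorname{Ent}e^{zf}\le E\Big[e^{zf}\,\pi\sum_{e\notin\Gamma'}z\Delta_e\big(\exp(z\Delta_e)-1\big)\Big]\le z^2M\,Ee^{zf}.$$

This says that $z^{-1}\ln Ee^{zf}$ has derivative at most $M$. Integrating from $-\lambda$ to $\lambda$ gives $Ee^{\lambda f}\,Ee^{-\lambda f}\le e^{2\lambda^2M}$. The left side is at least $e^{\lambda t}P(\mathcal B)P(\mathcal A)$. ∎

**Definition 5** *Transverse sets*

A map $\sigma:V\to\{1,\dots,q\}$ is *admissible* if its classes have at most $2n/q$ vertices. A vertex set is *transverse* to $\sigma$ if it meets every class of $\sigma$ in at most $q^{-3/2}n$ vertices.

By Lemma 2a), w.h.p. every $q$-colouring is admissible. If $\tau$ has at most $2q$ classes, then those transverse to $\sigma$ contribute at most $2q^{-1/2}$ to $s(\sigma,\tau)$.

**Lemma 5** *Let $\varepsilon=q^{-1/200}$. W.h.p. the following holds for every $W\subseteq V$, every admissible $\sigma$, and all positive integers $p,m$. Write $|W|=wn$ and $m=An$, and suppose that*

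$$pA\le w,\qquad A\ge\frac1{2q},\qquad\varphi(A)\le\kappa(w-pA,w)-\ell^{-2}. \tag{6}$$

*Then $W$ contains $p$ disjoint independent sets, each transverse to $\sigma$, that together cover at least $pm-\varepsilon n$ vertices.*

**Proof.** Fix $W,\sigma,p,m$, and let $\mathcal B$ be the event that $G[W]$ fails the conclusion. We may assume $pm>\varepsilon n$. By (6), $A\le2/q$ and $p\le2q$.

Let $\Omega$ be the set of maps $\tau:W\to\{0,\dots,p\}$ whose classes $1,\dots,p$ have size $m$ and are transverse to $\sigma$. A random $m$-subset of $W$ meets a class of $\sigma$ in at most $4n/(\varepsilon q^2)$ vertices on average. By Chebyshev's inequality, the transversality condition therefore excludes at most half of the maps.

Call $\tau\in\Omega$ *proper* if its classes $1,\dots,p$ are independent. Put $\zeta=q^{-1/20}$. Call two maps *close* if they give the same nonzero colour to more than $\zeta n$ vertices. Each map is close to itself.

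**Step 1**  Fix any $K$ depending only on $q$. Let $\mathcal A$ be the event that there are $K$ proper maps, no two of them close. We show that $P(\mathcal A)\ge e^{-n}$.

Let $Z$ count the proper maps, and let $Y$ count the ordered close pairs of proper maps. By Stirling's formula, the pairs with overlap matrix $\rho$ contribute at most

$$\exp\big(n(J(\rho)-w\ln w)+O_q(\ln n)\big)$$

to $EZ^2/(EZ)^2$. In Lemma 1 we have $B\le pA$, so

$$(w-B)\ln(w-B)-w\ln w\le-B\kappa(w-pA,w).$$

Lemma 1a) and (6) give

$$J(\rho)-w\ln w\le-\frac B{2\ell^2}+2\ell\theta_0 .$$

A close pair has $B\ge\zeta-\theta_0\ge\zeta/2$. Consequently

$$EZ^2\le e^{2.5\ell\theta_0n}(EZ)^2,\qquad EY\le e^{-\zeta n/(6\ell^2)}(EZ)^2 .$$

By the Paley–Zygmund and Markov inequalities, the bounds $Z\ge EZ/2$ and $Y\le(EZ)^2/(4K)$ hold together with probability at least

$$e^{-3\ell\theta_0n}-4Ke^{-\zeta n/(6\ell^2)}\ge e^{-n}.$$

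When they hold, Turán's theorem gives at least $Z^2/Y\ge K$ proper maps, no two of them close.

**Step 2**  Suppose that $\mathcal A$ holds. Let $\eta>0$ depend only on $q$. If $K$ is large enough, the $K$ maps contain a subfamily $\mathcal F$ with two properties:

- $|\mathcal F|\ge1/\zeta$;
- for $\tau$ uniform in $\mathcal F$, the total variation distance $D_{uv}$ between the law of $(\tau(u),\tau(v))$ and the product of its marginals has average at most $\eta$ over $u,v\in W$.

This is the pinning argument of [18, 19], which we recall. Take $\tau$ uniform among the $K$ maps, and take independent uniform vertices $v_1,v_2,\dots$ of $W$. Let $h_t$ be the entropy of $\tau(v_{t+1})$ given the vertices and the values $\tau(v_1),\dots,\tau(v_t)$. Then $h_t-h_{t+1}$ is the mutual information of $\tau(v_{t+1})$ and $\tau(v_{t+2})$ under the same conditioning. For any $T$, it is at most $\ln(p+1)/T$ for some $t<T$.

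The conditioning leaves $\tau$ uniform on a subfamily. With probability at least $2/3$, this subfamily has average mutual information at most $3\ln(p+1)/T$. With probability at least $2/3$, it has at least $K/(3(p+1)^T)$ members. Choose $T$ and then $K$ large, and apply Pinsker's inequality.

**Step 3**  We construct the weights for Lemma 4. For $\tau$ uniform in $\mathcal F$, put

$$r_v=\sum_{i\ge1}P(\tau(v)=i)^2 .$$

Distinct members of $\mathcal F$ are not close, so $\sum_vr_v\le(\zeta+1/|\mathcal F|)n\le2\zeta n$. The set $X=\{v\in W:r_v\le\sqrt\zeta\}$ therefore omits at most $2\sqrt\zeta\,n$ vertices of $W$. Define

$$x_{uv}=P(\tau(u)=\tau(v)\ne0)\quad\text{for distinct }u,v\in X,$$

and give all other pairs weight $0$. These weights vanish on the edges of $G[W]$.

Let $\Gamma'$ be any graph on $W$. Some $\tau\in\mathcal F$ has at most $\langle x,\Gamma'\rangle$ edges of $\Gamma'$ inside $X$ whose ends share a nonzero colour. Uncolour $W\setminus X$ and one end of each such edge. The remaining classes are transverse to $\sigma$ and independent in $\Gamma'$. Hence every $\Gamma'\in\mathcal B$ satisfies

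$$\langle x,\Gamma'\rangle\ge(\varepsilon-2\sqrt\zeta)n\ge\varepsilon n/2 .$$

By the Cauchy–Schwarz inequality, $x_{uv}\le\sqrt\zeta+D_{uv}$. So $x_{uv}\le2\sqrt\zeta$ for all but at most $\eta n^2/\sqrt\zeta$ pairs. Also $\sum_ex_e\le pm^2/2\le n^2/q$. Take $\lambda=q^{1/100}$, so that $2\lambda\sqrt\zeta\le1$. For $\eta$ small enough,

$$\frac dn\sum_ex_e^2\exp(\lambda x_e)\le11\ell\sqrt\zeta\,n+\frac{de^\lambda\eta}{\sqrt\zeta}\,n\le12\ell\sqrt\zeta\,n .$$

Lemma 4 and Step 1 now give

$$P(\mathcal B)\le\exp\big(n-\lambda\varepsilon n/2+24\lambda^2\ell\sqrt\zeta\,n\big)\le\exp(-q^{1/200}n/4).$$

There are at most $2^nq^nn^2$ choices of $W,\sigma,p,m$, and a union bound completes the proof. ∎

Put $w_0=\ell^{-5}$ and $j_0=\lceil40q\ell^{-4}\rceil+2$. Note that $j_0=o(q\ell^{-2})$.

**Lemma 6** *W.h.p. the following hold for every admissible $\sigma$ and every set $W$ of $wn$ vertices.*

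*a) If $0\le w'\le w-\ell^{-8}$, then all but at most $(w'+2\varepsilon)n$ vertices of $W$ can be partitioned into at most*

$$q\big[(w-w')\,c(\kappa(w',w))+o(\ell^{-2})\big]$$

*independent sets transverse to $\sigma$.*

*b) If $w\ge w_0/2$, then $W$ contains an independent set transverse to $\sigma$ with at least $n\,\alpha(1+\ln w-4\ell^{-2})$ vertices.*

*c) If $w\le2w_0$ and $j\ge j_0$, then $G[W]$ has $j$-colourings, and they form one $j$-cluster.*

**Proof.** For a), apply Lemma 5 with

$$m=\lfloor n\,\alpha(\kappa(w',w)-\ell^{-2})\rfloor,\qquad p=\lfloor(w-w')n/m\rfloor .$$

Condition (6) holds because $\kappa$ increases in its first argument. Equation (2) bounds $p$.

For b), make the same choice with $w'=(1-\ell^{-2})w$. Then $\kappa(w',w)\ge1+\ln w-2\ell^{-2}$ and $pm\ge\ell^{-8}n$. The largest of the $p$ sets has at least $(1-\varepsilon\ell^8)m$ vertices, which suffices by Property 1.

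For c), put $b=10dw_0$, and consider sets of $t=2w_0zn$ vertices with $z\le1$. The expected number of them that span at least $bt$ edges is at most

$$\Big[\frac{en}t\Big(\frac{edt}{2bn}\Big)^b\Big]^t=\Big[\frac e{2w_0z}\Big(\frac{ez}{10}\Big)^b\Big]^t\le(z/2)^t .$$

The sum over $t$ tends to $0$ as $n\to\infty$. So w.h.p. every nonempty subgraph on at most $2w_0n$ vertices has a vertex $v$ of degree at most $2b\le j_0-2$.

Both claims now follow by induction on $|W|$, as in [20]. Any colouring of $W\setminus\{v\}$ extends to $v$. So does any recolouring sequence: whenever a neighbour is about to take the colour of $v$, first move $v$ to another colour not present on its neighbours. At the end, give $v$ its target colour. ∎

**Definition 6** *Graded colourings*

Put $N_{j_0}=\lceil w_0n\rceil$. For $j>j_0$, put $N_j=N_{j-1}+m_j$, where

$$m_j=\big\lfloor n\,\alpha\big(1+\ln\min(1,N_{j-1}/n)-5\ell^{-2}\big)\big\rfloor .$$

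For $j\ge j_0$, a $j$-colouring of $G[W]$ is *graded* if, for every $j_0\le i\le j$, the colours $1,\dots,i$ together cover at most $N_i$ vertices. Let $Q(w)$ be the least $j\ge j_0$ with $N_j\ge wn$.

The numbers $m_j$ are nondecreasing and at most $2n/q$. Since $1/(qw_0)=o(\ell^{-2})$, Lemma 6b) gives:

$$\text{every set of at least }N_{j-1}-m_j\text{ vertices contains an independent }m_j\text{-set transverse to }\sigma. \tag{7}$$

For $j_0<j<Q(w)$ and $N_{j-1}\le tn\le N_j$, equation (2) gives $n/m_j=q(c(1+\ln t)+o(\ell^{-2}))$. We integrate over these intervals, which have lengths $m_j/n$, and add. Since $c>0$ on $(-\infty,1]$, we obtain, uniformly for $0\le w\le1$,

$$Q(w)\le q\Big[\int_0^wc(1+\ln t)\,dt+o(\ell^{-2})\Big]=qw+\frac q\ell\big(-w\ln w+o(1)\big). \tag{8}$$

**Lemma 7** *W.h.p. the following hold whenever $j\ge j_0$ and $|W|\le N_j$.*

*a) For every admissible $\sigma$, the graph $G[W]$ has a graded $j$-colouring whose classes $j_0+1,\dots,j$ are transverse to $\sigma$.*

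*b) Any two graded $j$-colourings of $G[W]$ are joined by single-vertex recolourings that use the colours $1,\dots,j$ and one further colour $0$.*

*The same is true for every spanning subgraph of $G$.*

**Proof.** We use only (7) and the degree bound behind Lemma 6c). Both survive the deletion of edges.

Part a) follows by induction from Lemma 6c). If $|W|\le N_{j-1}$, leave colour $j$ unused. Otherwise give it to a set supplied by (7), which leaves at most $N_{j-1}$ vertices.

Part b) follows from Lemma 6c) when $j\le j_0+1$. Let $j\ge j_0+2$, and assume b) for $j-1$ and all vertex sets.

Call an independent set $I\subseteq W$ a *cap* if $|W\setminus I|\le N_{j-1}$. The caps are exactly the sets that occur as class $j$ of a graded colouring. By induction, applied to $W\setminus I$, all graded colourings with the same cap $I$ are joined.

Call two caps $I,I'$ *linked* if $|W\setminus(I\cup I')|\le N_{j-2}$. In that case, give colour $j$ to $I$ and colour $j-1$ to $I'\setminus I$, and take a graded $(j-2)$-colouring of the rest. This colouring is graded with cap $I$. Move the vertices of $I\cap I'$ to colour $j-1$. Then exchange the colours $j-1$ and $j$, using colour $0$. The result is graded with cap $I'$. So colourings with linked caps are joined.

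It remains to link two arbitrary caps $I,I'$ to a common cap. If $|W|\le N_{j-2}$, they are already linked. Otherwise put $t=\max(0,|W|-N_{j-1})\le m_j$, and choose $t$-element subsets $I_0\subseteq I$ and $I_0'\subseteq I'$. Then

$$|W\setminus(I_0\cup I_0')|\ge|W|-2t\ge N_{j-1}-m_j .$$

By (7), this set contains an independent set $I''$ of size $m_j$, and $I''$ is a cap. Moreover,

$$|W\setminus(I\cup I'')|\le|W|-t-m_j\le N_{j-1}-m_j\le N_{j-2}.$$

The same bound holds with $I'$ in place of $I$. Thus $I''$ is linked to both caps. ∎

## 2 Existence theorems of the similarity phase transitions

We first show that the least similarity degree changes suddenly as spare colours are added. For $0\le\beta<1/e$, let $w_\beta$ be the root of $-w\ln w=\beta$ in $[0,1/e)$.

**Theorem 1** *Fix $\beta\ge0$, let $q'=q+\lfloor\beta q/\ln q\rfloor$, and let $q$ be large.*

*a) If $\beta>1/e$, then for every constant $d>0$, w.h.p. all $q$-colourings of $G(n,d/n)$ lie in one $q'$-cluster.*

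*b) If $d$ satisfies (1), then w.h.p. every optimal colouring $\sigma$ has*

$$s_{\min}(\sigma,q')=\begin{cases}1-w_\beta+o(1),&\beta<1/e,\\ o(1),&\beta>1/e.\end{cases}$$

*c) If $d$ satisfies (1) and $\beta<1/e$, then w.h.p. the $q$-colourings do not all lie in one $q'$-cluster. Moreover, any two optimal colourings in the same $q'$-cluster have similarity degree $1-o(1)$.*

**Proof.** We assume (1) until the last step.

**Step 1**  We bound the distance that can be reached from an optimal colouring. Apply Lemma 6a) with $W=V$ and $w'=0$, and colour the remaining vertices by Lemma 6c). For every admissible $\sigma$, this gives a colouring $\tau_\sigma$ with $s(\sigma,\tau_\sigma)=o(1)$ that uses at most

$$q\big(1-(\gamma-o(1))\ell^{-2}\big)$$

colours. Hence $\chi\le q$ and $\ell\bar F(\chi)\le o(1)$. By Lemma 2d), every optimal $\sigma$ has $\|U_\sigma\|=o(1)$. Lemma 3 then shows that for every $q'$-colouring $\tau$,

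$$-w\ln w\le\beta+o(1),\qquad w=1-s(\sigma,\tau). \tag{9}$$

Let $\beta<1/e$. Along a recolouring sequence from $\sigma$, the value $w$ starts at $0$ and moves in steps of at most $1/n$. By (9) it cannot cross $1/e$, so it stays below $w_\beta+o(1)$. In particular, the $q$-colouring $\tau_\sigma$ is not reached.

If $\tau$ is also optimal, then (9) holds with $\beta=0$. So $w=o(1)$ whenever $\tau$ is reached. This proves c) and the lower bound on $s_{\min}$ in b).

**Step 2**  We construct the recolouring sequences. Fix $0<w\le1$ such that $\beta>\max_{t\le w}(-t\ln t)$. Let $\sigma$ be any $q$-colouring. Let $W$ be the union of its $\lfloor wq\rfloor$ smallest classes, counting empty ones. Lemma 2a) gives $|W|\ge(w-o(1))n$.

Put $k=q'-q-1$ and $j=k+\lfloor wq\rfloor$, and number the available colours $0,\dots,q'-1$. Rename the colours so that the classes in $W$ receive $k+1,\dots,j$ in increasing order of size, and the other classes receive the colours above $j$.

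For $k<i\le j$, the colours $1,\dots,i$ cover at most $tn$ vertices, where $t=(i-k)/q\le w$. By (8), $Q(t)\le qt+k=i$, so $tn\le N_i$. Thus the restriction of $\sigma$ to $W$ is graded.

By Lemma 7, we can recolour $W$ so that all but $N_{j_0}$ of its vertices lie in classes transverse to $\sigma$. Hence $s_{\min}(\sigma,q')\le1-w+o(1)$. If $0<\beta<1/e$, let $w$ increase to $w_\beta$. If $\beta>1/e$, take $w=1$. For $\beta=0$ the upper bound is trivial. This completes b).

When $\beta>1/e$, we have also shown that every $q$-colouring becomes a graded $(q'-1)$-colouring of $V$ after renaming. By Lemma 7b), they all lie in one $q'$-cluster. This part of the argument applies equally to every spanning subgraph of $G$.

**Step 3**  We prove a) for arbitrary $d$. Put

$$\tilde q=q+\lceil2q/\ell^2\rceil,\qquad\tilde d=2\tilde q\,(\ln\tilde q-1/\ln\tilde q)>2q\ln q .$$

If $d>\tilde d$, the expected number of $q$-colourings tends to $0$, and there is nothing to prove. If $d\le\tilde d$, regard $G(n,d/n)$ as a spanning subgraph of $G(n,\tilde d/n)$. Apply Step 2 to $\tilde q$ and $\tilde d$, with some $\tilde\beta\in(1/e,\beta)$. It uses $\tilde q+\lfloor\tilde\beta\tilde q/\ln\tilde q\rfloor\le q'$ colours. ∎

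**Note 2**  For every large $d$ there is a $q$ satisfying (1) with $\gamma=1$, and then $\chi=q(1-O(\ell^{-2}))$. Clusters only grow when colours are added, so Theorem 1b) also holds with $q'=\chi+\lfloor\beta\chi/\ln\chi\rfloor$ as $d\to\infty$. At $\beta=1/e$, the limit of $s_{\min}$ jumps from $1-1/e$ to $0$.

We next allow no spare colours and ask for the widest cluster. Let $\delta(\gamma)$ be the root of $\delta+R(\delta)=\gamma$ when $\gamma<1$, and put $\delta(\gamma)=1$ when $\gamma\ge1$.

**Theorem 2** *Fix $\gamma>0$, and let $d=2q\ln q-(2\gamma+o(1))q/\ln q$ with $q$ large. Then w.h.p.*

$$\min_\sigma s_{\min}(\sigma,q)=1-\delta(\gamma)+o(1),$$

*where $\sigma$ ranges over all $q$-colourings.*

**Proof.** Fix $0<\delta<1$. By Property 2, it suffices to treat the following two cases.

**Case 1**  Suppose that $\delta+R(\delta)<\gamma$. Use Lemma 6a), with $w=1$ and $w'=\delta$, to colour all vertices outside a set $W$. After uncolouring some vertices if necessary, we have $|W|=\lfloor(\delta+2\varepsilon)n\rfloor$.

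Give $W$ a graded colouring with $Q(\delta+2\varepsilon)$ new colours, and reserve one more colour. By (8), (3) and Property 2, the total number of colours is at most

$$q\Big[\int_0^1c(C_\delta)+o(\ell^{-2})\Big]=q\Big[1+\frac{\delta+R(\delta)-\gamma+o(1)}{\ell^2}\Big]\le q .$$

Call this colouring $\sigma$. By Lemma 7, its $q$-cluster contains a colouring $\tau$ in which all but $N_{j_0}$ vertices of $W$ lie in classes transverse to $\sigma$. Thus $s(\sigma,\tau)\le1-\delta+o(1)$.

**Case 2**  Suppose that $\delta+R(\delta)>\gamma$. Assume for a contradiction that $s_{\min}(\sigma,q)\le1-\delta$ for some $\sigma$. Along a recolouring sequence, $1-s(\sigma,\tau)$ then comes within $1/n$ of every $w\in[0,\delta]$.

Put $D(w)=\int_0^w(U_\sigma-C_\delta)$. Lemma 3 with $\beta=0$, together with the Cauchy–Schwarz inequality, gives

$$D(w)\le\min\{o(1),O(\sqrt w)\}\qquad\text{uniformly for }0<w\le\delta .$$

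Also $D(1)=-F(\sigma)=o(1)$.

The function $C_\delta$ has derivative $1/w$ on $(0,\delta)$, a jump $\kappa(\delta,1)-1-\ln\delta\ge0$ at $\delta$, and is constant afterwards. Integration by parts gives

$$\int_0^1(U_\sigma-C_\delta)C_\delta=\kappa(\delta,1)D(1)-\int_0^\delta\frac{D(w)}w\,dw-\big(\kappa(\delta,1)-1-\ln\delta\big)D(\delta)\ge-o(1).$$

Hence $\|U_\sigma\|^2\ge\|C_\delta\|^2-o(1)=\delta+R(\delta)-o(1)$. This contradicts Lemma 2d). ∎

Finally we drop the requirement that the two colourings be connected.

**Theorem 3** *Under the assumptions of Theorem 2, w.h.p. the set of similarity degrees of all pairs of $q$-colourings is within Hausdorff distance $o(1)$ of*

$$\{s\in[0,1]:R(1-s)\le\gamma\}.$$

*This set is $[0,1]$ for $\gamma\ge\gamma_0=0.6476\ldots$, and it consists of two disjoint intervals for $\gamma<\gamma_0$.*

**Proof.** The stated set contains $0$ and $1$. So, to show that every similarity degree lies near it, we may assume that $w=1-s(\sigma,\tau)$ is bounded away from $0$ and $1$. Lemma 3 gives $\int_0^wU_\sigma\le w\ln w+o(1)$. Since $\int_0^1U_\sigma=o(1)$, we also have $\int_w^1U_\sigma\ge-w\ln w-o(1)$. By Lemma 2d) and the Cauchy–Schwarz inequality,

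$$\gamma+o(1)\ge\|U_\sigma\|^2\ge w^2\ln^2w\Big(\frac1w+\frac1{1-w}\Big)-o(1)=R(w)-o(1).$$

Conversely, fix $0<w<1$ with $R(w)<\gamma$. As in the previous proof, colour all vertices outside a set $W$ of $\lfloor(w+2\varepsilon)n\rfloor$ vertices. Colour $W$ with new colours, using Lemma 6a) with $w'=0$ and then Lemma 6c). The total number of colours is at most

$$q\Big[\int_0^1c(P_w)+o(\ell^{-2})\Big]=q\Big[1+\frac{R(w)-\gamma+o(1)}{\ell^2}\Big]\le q .$$

Call this colouring $\sigma$. Repeat the colouring of $W$, now with sets transverse to $\sigma$. This gives a $q$-colouring $\tau$ with $s(\sigma,\tau)=1-w+o(1)$.

By Property 2, these values of $w$ are dense in $\{w\in[0,1]:R(w)\le\gamma\}$. The same property gives the description of the limiting set. ∎

**Note 3**  Deleting edges preserves colourings and recolouring sequences. So the conclusions of Theorems 2 and 3 for $\gamma\ge1$ hold at all smaller densities as well. Likewise, the restrictions proved for a given $\gamma$ hold at all larger densities.

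## 3 Conclusion

For large $q$, the similarity of colourings changes at two densities, both distinct from the shattering and colourability thresholds. The widest cluster keeps its full width until $d=2q\ln q-(2+o(1))q/\ln q$. It then contracts continuously but steeply. Indeed, $\delta+R(\delta)=1-s^3/12+O(s^4)$ for $\delta=1-s$, so the limiting least similarity degree grows like $(12(1-\gamma))^{1/3}$. A gap among the similarity degrees of all pairs appears only later, at $d=2q\ln q-(1.295\ldots+o(1))q/\ln q$. Between these densities every similarity degree occurs in the limit, although no cluster contains them all.

A discontinuous change of the kind sought in [1] occurs in typical instances when spare colours are added. With fewer than $(1/e-o(1))\chi/\ln\chi$ of them, an optimal colouring can reach only optimal colourings that almost coincide with it. With more than $(1/e+o(1))\chi/\ln\chi$, it can reach all of them.

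Our recolouring sequences use nearly maximum independent sets, so they give no efficient algorithm. A cluster of full width thus exists through almost the whole range in which colouring is believed to be hard. If that belief is correct, the existence of such a cluster cannot by itself explain the success of search. The results concern colouring only and are asymptotic in $q$. The corresponding transitions for a fixed small number of colours are not determined here.

## References

[1] K. Xu, W. Li. The SAT phase transition. *Science in China, Series E* 42 (1999).

[2] K. Xu, W. Li. On the average similarity degree between solutions of random $k$-SAT and random CSPs. arXiv:cs/0008008.

[3] H. Daudé, M. Mézard, T. Mora, R. Zecchina. Pairs of SAT-assignments in random Boolean formulæ. *Theoretical Computer Science* 393 (2008), 260–279.

[4] C. Wang, Y. Yin, Y. Yu, Y. Zhang. Single-variable connectivity in random $k$-SAT. arXiv:2611.05981.

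[5] D. Achlioptas, A. Naor. The two possible values of the chromatic number of a random graph. *Annals of Mathematics* 162 (2005).

[6] M. Anastos, A. Frieze, W. Pegden. Constraining the clustering transition for colorings of sparse random graphs. *Electronic Journal of Combinatorics* 25 (2018).

[7] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS* 2008. arXiv:0803.2122.

[8] M. Molloy. The freezing threshold for $k$-colourings of a random graph. *Journal of the ACM* 65 (2018).

[9] A. Braunstein, L. Dall'Asta, G. Semerjian, L. Zdeborová. The large deviations of the whitening process in random constraint satisfaction problems. arXiv:1602.01700.

[10] E. Abbe, S. Li, A. Sly. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. *STOC* 2022.

[11] D. Barbier. When low-loss paths make a binary neuron trainable: detecting algorithmic transitions with the connected ensemble. arXiv:2601.23241.

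[12] M. Rahman, B. Virág. Local algorithms for independent sets are half-optimal. *Annals of Probability* 45 (2017).

[13] A. S. Wein. Optimal low-degree hardness of maximum independent set. *Mathematical Statistics and Learning* 4 (2022).

[14] B. Bollobás. The chromatic number of random graphs. *Combinatorica* 8 (1988).

[15] A. Frieze. On the independence number of random graphs. *Discrete Mathematics* 81 (1990).

[16] M. Bonamy, N. Bousquet. Recoloring graphs via tree decompositions. *European Journal of Combinatorics* 69 (2018).

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19 (2008).

[19] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA* 2012.

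[20] M. Dyer, A. Flaxman, A. Frieze, E. Vigoda. Randomly coloring sparse random graphs with fewer colors than the maximum degree. *Random Structures & Algorithms* 29 (2006).
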